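\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\RH}{\mathcal{RH}_\infty}

\title{A Short Proof of the Geometric Decentralized Stability Certificate Based on Shifted Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized certificates establish the stability of a multi-converter power system from tests on the individual converters. For stable subsystems coupled through a constant positive definite matrix, Huang et al.\ gave a certificate that allows, at each frequency, a gain test, a phase test, or a separation test on projected Davis-Wielandt (DW) shells. Its proof relies on convex hulls of shells and on the shape of a region swept out by the network. This paper gives a short proof that needs neither. We show that the separation test is exactly a lower bound on the gain of each subsystem after a scalar shift. Each of the three tests then excludes a singular loop by one summation over the subsystems, and the argument principle gives stability. We also state a requirement at infinite frequency, which is automatic for strictly proper systems. It is absent from the original statement, and an example shows that it cannot be dropped.
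\end{abstract}

\section{Introduction}

A converter-dominated grid contains many devices with different controllers, and a detailed model of all of them is seldom available in one place. This makes it attractive to certify small-signal stability device by device. Such a certificate is easier to trust and to adapt when its proof shows plainly why the local tests add up to a global guarantee.

\citet{Huang2024} obtained local tests from matrix gains and phases, building on the small-phase theorem \citep{Chen2024} and its combination with small gain \citep{Zhao2022}. The Davis-Wielandt (DW) shell carries both kinds of information \citep{Lestas2012,Zhang2025}. For a positive definite network, \citet[Theorem~4.7]{Huang2025} added a third test, which asks that the $x$-$z$ graph of each device, a planar projection of its shell, be disjoint from the scaled graphs of the network. Their proof expresses the graph of all devices as a convex hull. It then describes the region swept by the network graphs and argues from the convexity of its upper boundary. \citet{Leng2026} extend the result to variable operating points, referring to that proof, and \citet{Huang2026} survey the area.

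The closest work to ours is \citet[Proposition~III.2]{Liu2026}. It derives stability from a local quadratic inequality built from the two extreme eigenvalues of the network. However, that inequality is the hypothesis there. It places every device graph on a prescribed side of a common line, whereas the theorem of \citet{Huang2025} assumes only disjointness. Passing from disjointness to a common bound is the main difficulty of the theorem.

This paper makes that passage in a few lines (Lemma~\ref{lem:shift}). If the bound fails, we increase the scale of the network until it becomes an equality. At that scale, two eigenvectors of the network produce a common point of the two graphs. The whole theorem, with its frequency-wise choice among three tests, then follows without any property of DW shells. We prove it with a requirement at $\omega=\infty$, without which it is false (Section~\ref{sec:infinity}). The lemma also shows that the inequality of \citet{Liu2026} is equivalent to the $x$-$z$ graph test.

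Several ingredients are borrowed. Shifting by the center of a sector is the loop transformation behind the circle criterion \citep{Zames1966}, and the closing homotopy is the standard Nyquist argument. The $x$-$z$ graph is the scaled relative graph (SRG) in other coordinates \citep{Leng2026}. In that language, the circle through the extreme eigenvalues of a symmetric matrix appears in \citet{HuangRyuYin2020}, and shifted gains are used to describe SRGs by \citet{Nauta2025}.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm and $v^*$ for the conjugate transpose. The \textbf{gains} of $A\in\mathbb C^{n\times n}$ are its singular values, the largest being $\overline\sigma(A)$ and the smallest $\underline\sigma(A)$.

The matrix $A$ is \emph{sectorial} if $v^*Av\ne0$ for all $v\neq0$. It can then be written as $A=T^*\,{\rm diag}(e^{j\phi_1},\dots,e^{j\phi_n})\,T$, with $T$ nonsingular and the $\phi_k$ in an interval of length less than $\pi$. By definition, the $\phi_k$ are the \textbf{phases} of $A$ \citep{Wang2020}. The largest is $\overline\phi(A)$ and the smallest is $\underline\phi(A)$. In particular,
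\begin{equation}\label{eq:phases}
v^*Av=\sum_k |(Tv)_k|^2e^{j\phi_k}.
\end{equation}

The \textbf{$x$-$z$ graph} of $A$ is
\begin{equation}\label{eq:P}
P(A)=\{(\Re(v^*Av),\ \|Av\|^2):\ v\in\mathbb C^n,\ \|v\|=1\}.
\end{equation}
It is the projection of the DW shell $\{(v^*Av,\|Av\|^2):\|v\|=1\}$ that discards the imaginary part.\footnote{\citet{Huang2025} define $P(A)$ as this projection. The second coordinate is misprinted in their formula; \eqref{eq:P} agrees with \citet{Leng2026}.}

\section{Modeling of the Interconnection}

Let $\RH$ denote the real rational, proper and stable transfer functions. We consider the negative feedback loop of
\begin{equation}\label{eq:model}
G(s)={\rm diag}\{G_1(s),\dots,G_N(s)\}\in\RH^{m\times m}
\quad\text{and}\quad H\in\mathbb R^{m\times m},\ H=H^\top\succ0,
\end{equation}
where the blocks $G_i$ are square and of any size. The loop $G\#H$ is \emph{stable} if
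\[
(I+HG)^{-1},\quad (I+HG)^{-1}H,\quad G(I+HG)^{-1},\quad G(I+HG)^{-1}H
\]
all belong to $\RH^{m\times m}$. In a power system whose lines share one R/X ratio, $G_i$ is the rescaled $2\times2$ admittance of converter $i$, and $H^{-1}$ is the capacity-normalized, Kron-reduced network matrix \citep{Huang2024}.

Put $K=H^{-1}$, and let $a$ and $b$ be its smallest and largest eigenvalues. The interval $[a,b]$ has center and radius
\[
c=\tfrac12(a+b),\qquad r=\tfrac12(b-a),
\]
and $c>r$ because $a>0$. By the spectral theorem, every $u\ne0$ satisfies
\begin{equation}\label{eq:network}
\|Ku\|\ge a\|u\|,\qquad u^*Ku>0,\qquad \|(K-cI)u\|\le r\|u\|.
\end{equation}
Each of the three tests will be matched with one of these bounds.

\section{Geometric Stability Conditions via Shifted Gains}

We first rewrite $x$-$z$ graph separation as a gain bound and then prove the certificate.

\subsection{Graph Separation as a Gain Bound}

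\begin{lemma}[\textbf{Shifted Gain}]\label{lem:shift}
Let $A\in\mathbb C^{n\times n}$. If $P(A)\cap P(-tK)=\varnothing$ for all $t\ge1$, then
\begin{equation}\label{eq:shift}
\underline\sigma(A+tcI)>tr\qquad\text{for all }t\ge1.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $\|(A+tcI)v\|\le tr$ for a unit vector $v$ and some $t\ge1$. Since $c>r$, this inequality fails for large $t$. Increasing $t$ with $v$ fixed, we may therefore assume that
\[
\|(A+tcI)v\|=tr.
\]
Let $x=\Re(v^*Av)$. The Cauchy--Schwarz inequality gives $|x+tc|\le tr$, so $-x/t=\theta a+(1-\theta)b$ for some $\theta\in[0,1]$. Take $w=\sqrt\theta\,e_a+\sqrt{1-\theta}\,e_b$, where $e_a,e_b$ are orthonormal eigenvectors of $K$ for $a,b$. (If $a=b$, take any unit vector $w$.) Then $\|w\|=1$ and $w^*(-tK)w=x$. Also $\|(K-cI)w\|=r$, because $|a-c|=|b-c|=r$. Hence
\[
\|(A+tcI)v\|^2=\|(-tK+tcI)w\|^2.
\]
Expanding both sides and cancelling $2tcx+t^2c^2$ leaves $\|Av\|^2=\|tKw\|^2$. Thus $(x,\|Av\|^2)$ lies in both $P(A)$ and $P(-tK)$, a contradiction.
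\end{proof}

\subsection{Decentralized Stability Condition}

\begin{theorem}[\textbf{Decentralized Stability}; \citealp{Huang2025}]\label{thm:main}
Let $G$ and $H$ be as in \eqref{eq:model}. Suppose that at each $\omega\in[0,\infty)$ at least one of the following holds:
\begin{enumerate}[1)]
\item the \textbf{gain} condition: $\max_i\overline\sigma(G_i(j\omega))<\underline\sigma(H^{-1})$;
\item the \textbf{phase} condition: every $G_i(j\omega)$ is sectorial, and $\alpha=\min_i\underline\phi(G_i(j\omega))$ and $\beta=\max_i\overline\phi(G_i(j\omega))$ satisfy $\alpha>-\pi$, $\beta<\pi$ and $\beta-\alpha<\pi$;
\item the \textbf{$x$-$z$ graph} condition: $P(G_i(j\omega))\cap P(-\frac1\tau H^{-1})=\varnothing$ for all $i$ and all $\tau\in(0,1]$.
\end{enumerate}
Suppose also that one of them holds at $\omega=\infty$, or merely that
\begin{equation}\label{eq:infinity}
\det(I+\tau HG(\infty))\ne0\qquad\text{for all }\tau\in(0,1].
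\end{equation}
Then $G\#H$ is stable.
\end{theorem}

\begin{proof}
Fix $\omega\in[0,\infty]$ and write $A=G(j\omega)$ and $A_i=G_i(j\omega)$. Suppose that $I+\tau HA$ is singular for some $\tau\in(0,1]$. With $t=1/\tau\ge1$, there is then a unit vector $u=(u_1,\dots,u_N)$ such that $Au=-tKu$. The three bounds \eqref{eq:network} give
\[
\sum_i\|A_iu_i\|^2\ge a^2,\qquad
\sum_i u_i^*A_iu_i\in(-\infty,0),\qquad
\sum_i\|(A_i+tcI)u_i\|^2\le t^2r^2 .
\]
Under condition 1), the first sum is less than $a^2$, since $\underline\sigma(H^{-1})=a$. Under condition 2), the sector $\{\rho e^{j\phi}:\rho\ge0,\ \alpha\le\phi\le\beta\}$ is a convex cone containing no negative number, and by \eqref{eq:phases} it contains the second sum. Under condition 3), the third sum exceeds $t^2r^2$, by Lemma~\ref{lem:shift} applied to each $A_i$. So all three conditions fail at $\omega$.

The hypotheses therefore imply that $I+\tau HG(j\omega)$ is nonsingular for all $\tau\in[0,1]$ and $\omega\in[0,\infty]$. By conjugation, the same holds for negative $\omega$. Since $G$ is proper and stable, the rational function
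\[
f_\tau(\zeta)=\det\Bigl(I+\tau HG\Bigl(\frac{1+\zeta}{1-\zeta}\Bigr)\Bigr)
\]
has no poles in $|\zeta|\le1$, and we have shown that it has no zeros on $|\zeta|=1$. Its number of zeros in the disc, $\frac1{2\pi j}\oint_{|\zeta|=1} f_\tau'/f_\tau\,d\zeta$, is thus continuous in $\tau\in[0,1]$. This integer is zero because $f_0\equiv1$. Hence $\det(I+HG(s))$ has no zero in $\Re s\ge0$ or at infinity. Cramer's rule gives $(I+HG)^{-1}\in\RH^{m\times m}$, and the other three closed-loop maps are products of stable factors.
\end{proof}

Apart from the spectral theorem and the argument principle, the proof uses only the Cauchy--Schwarz inequality and the intermediate value theorem. The sums over blocks replace the DW shell separation criterion, the convex hull formula for shells, and the gain and phase results that \citet{Huang2025} import from \citet{Huang2024}. Increasing $t$ in Lemma~\ref{lem:shift} replaces the description of the network polygon, the envelope of its scaled copies, and the convexity of the resulting boundary.

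\section{Applications and an Example}

Nothing in this section is needed for the proof above. We record what the shifted gain says about the certificate and then explain the requirement at infinity.

\subsection{Equivalent Local Tests}

\begin{corollary}[\textbf{Equivalent Tests}]\label{cor:equiv}
For $A\in\mathbb C^{n\times n}$, the following are equivalent:
\begin{enumerate}[a)]
\item $P(A)\cap P(-tK)=\varnothing$ for all $t\ge1$;
\item $\underline\sigma(A+tcI)>tr$ for all $t\ge1$;
\item $A^*A+\frac t2(a+b)(A+A^*)+t^2ab\,I\succ0$ for all $t\ge1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Lemma~\ref{lem:shift} shows that a) implies b). Conversely, if unit vectors $v$ and $w$ give the same point of $P(A)$ and $P(-tK)$, then expanding the squares gives $\|(A+tcI)v\|=t\|(K-cI)w\|\le tr$, so b) fails. Finally, $c^2-r^2=ab$, so the matrix in c) equals $(A+tcI)^*(A+tcI)-t^2r^2I$.
\end{proof}

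Statement c), with $t=1/\tau$, is the inequality of \citet[Proposition~III.2]{Liu2026}. Their test is therefore no more conservative than condition 3), and condition 3) depends on the network only through $a$ and $b$. For a single converter on a line with short-circuit ratio SCR, we have $K={\rm SCR}\cdot I_2$ and $r=0$. Condition 3) then says exactly that $G_1(j\omega)$ has no eigenvalue in $(-\infty,-{\rm SCR}]$.

\subsection{The Requirement at Infinite Frequency}\label{sec:infinity}

\citet{Huang2025} state their theorem, and the Nyquist test on which it rests, for $\omega\in[0,\infty)$ only. This suffices when $G$ is strictly proper, since \eqref{eq:infinity} is then automatic. For general proper $G$ it does not. Take $N=m=1$ and
\[
H=1,\qquad G(s)=2\,\frac{1-s}{1+s},\qquad G(j\omega)=2e^{-2j\arctan\omega}.
\]
At every finite $\omega\ge0$ the phase lies in $(-\pi,0]$, so condition 2) holds. Condition 3) holds too, since $r=0$ and $G(j\omega)$ is not a negative real number. Yet
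\[
(1+HG(s))^{-1}=\frac{1+s}{3-s}
\]
has a pole at $s=3$, although the loop is well posed. Here $G(\infty)=-2$, so \eqref{eq:infinity} fails at $\tau=1/2$. The original statement must therefore be read with the endpoint included, and Theorem~\ref{thm:main} covers that reading.

\section{Conclusions}

For a constant positive definite network, decentralized $x$-$z$ graph separation is equivalent to a lower bound on a shifted gain of each device. With this observation, the gain, phase and graph conditions are all handled by summing over the blocks of one null vector. This gives a short, self-contained proof of the certificate of \citet{Huang2025} for stable devices, with infinite frequency accounted for.

\end{document}
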